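\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{fed}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{exa}[teo]{Example}
\newtheorem{nota}[teo]{Notation}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
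\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\pausa}{\medskip\noindent}

\begin{document}

\title{A conservation law for computable subspace expansions\\ of randomly perturbed matrices,\\ and the near-optimality of the Arnoldi expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A\in\C^{n\times n}$ and $V\in\C^{n\times r}$. A subspace expansion enlarges the range of $V$ by repeatedly adjoining a product $Aw$, with $w$ in the current space. We study all rules that choose $w$ from the products already computed. We assume that $A$ and $V$ are complex Gaussian perturbations, of size $\sigma\leq 1$, of arbitrary matrices of norm at most one, which the rule may know. For each rule that multiplies linearly independent vectors, with probability $1-\delta$ and after any number $k\leq n-3r$ of products, we prove a conservation law. For bounded $z$, the product of the $r$ singular values of the error in approximating $(z-A)^{-1}V$ equals the error of the single-vector Krylov space built with $k$ products, up to a factor $(n/(\sigma\delta))^{O(r^2\log(k+2))}$. We deduce that, up to the same factor, this Krylov space is at least as close as the expanded space to every invariant subspace of $A$. For Hermitian matrices with Hermitian perturbations we also show that the Ritz values of the rule interlace with those of the Lanczos method, up to an index shift that is polylogarithmic for fixed $r$. In contrast, an expansion planned with exact knowledge of $A$ attains the accuracy of $k$ block Krylov steps on a prescribed eigenvector with only $k$ products. For $r\geq2$, the logarithm in the exponent of the conservation law cannot be removed.
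\end{abstract}

\noindent MSC(2020) subject classification: 65F15, 15A18, 65F10, 60B20.

\section{Introduction}

Projection methods for a large matrix $A\in\C^{n\times n}$ extract approximate eigenpairs from a search space, and enlarge that space when the approximations are not good enough. In the absence of a preconditioner, the enlargement consists in picking a vector $w$ of the current space and adjoining $Aw$. If the process starts from one vector there is nothing to decide, since all useful choices produce the Krylov spaces of the Arnoldi and Lanczos methods. If it starts from a subspace $\cV$ of dimension $r\geq 2$, then different choices produce different spaces, and one would like to know the best one.

\pausa
Ye \cite{Ye} and Jia \cite{Jia} determined the choice that brings the space closest to a given eigenvector in one step. Arrieta Zuccalli, Massey and Stojanoff \cite{AMS} did the same for an invariant subspace $\cX$ of dimension $d\leq r$. They found that $d$ well chosen products give the same principal angles with $\cX$ as the whole block Krylov space $\cV+A(\cV)$. They also bounded the convergence of the iterated construction for exterior eigenvalues of Hermitian matrices. These optimal choices involve the unknown target, so the three papers propose computable substitutes; see also \cite{LS,WZ}. The substitutes are compared with each other, and with the optimal choice, mainly by experiments. The question behind this line of work has remained: \emph{how good can a computable expansion be?}

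\pausa
Much could be at stake. We observe in Proposition \ref{pro horner} that an expansion optimized over $q$ steps, with $d$ products per step, is exactly as accurate as $q$ steps of the block Krylov method, which use $r$ products each. For one eigenvector this saves a factor $r$.

\pausa
We show that, asymptotically, a computable rule cannot improve on Arnoldi's method. We work in the framework of smoothed analysis: $A=A_0+\sigma G$, where $A_0$ is any matrix of norm at most one and $G$ is Gaussian, and the starting block $V\in\C^{n\times r}$ is perturbed in the same way. The rule may know $A_0$ and may do unlimited computations with the products it has seen. Let $\cS_k$ be its search space after $k\leq n-3r$ products, and let $\cL_k$ be the Krylov space obtained with $k$ products from the first column $v$ of $V$. With probability $1-\delta$,
\begin{equation}\label{eq intro1}
\|\sin\Theta(\cX,\cL_k)\|\leq M\,\|\sin\Theta(\cX,\cS_k)\|\,,\qquad M=\Big(\frac{n}{\sigma\delta}\Big)^{O(r^2\log(k+2))},
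\end{equation}
for all invariant subspaces $\cX$ of $A$ at once (Theorem \ref{teo arnoldi}). The same number of products appears on both sides. The matrix $A_0$ need not be normal and the eigenvalues need not be exterior. If Arnoldi's method is granted $\varepsilon k$ additional products, within the limit $n-3r$, then the exponent drops to $O(r^2\log(2+1/\varepsilon))$.

\pausa
Behind Eq.~\eqref{eq intro1} there is a two-sided statement (Theorem \ref{teo conserv}). Write $\vol$ for the product of the singular values. If the rule multiplies linearly independent vectors and $z$ is bounded, then
\begin{equation}\label{eq intro2}
\vol\big((1-P_{\cS_k})(z-A)^{-1}V\big)\quad\text{equals}\quad\dist\big((z-A)^{-1}v,\ \cL_k\big)
\end{equation}
up to the factor $M$. Thus a rule can distribute accuracy among $r$ directions, but it can hardly change the total. In the Hermitian case we derive two further results. First, in every interval the rule has as many Ritz values as the Lanczos method, up to $O(r^2\log^3(n/(\sigma\delta)))$ (Theorem \ref{teo ritz}). Second, when only the unwanted part of the matrix is perturbed, we obtain a lower bound for rules that know the target exactly (Theorem \ref{teo known}). It applies to the stepwise optimal algorithm of \cite{AMS}.

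\pausa
The factor $M$ is large, and Eq.~\eqref{eq intro1} says nothing about reaching a moderate accuracy for a single eigenvector. Its content is that $\log M$ grows only like $\log k$. Hence it compares the exponents of convergence without any constant loss, throughout the superlinear phase. Proposition \ref{pro sharp} shows that a factor of this type is unavoidable in Eq.~\eqref{eq intro2}. We count products in exact arithmetic. Preconditioners, products with $A^*$ for non-Hermitian $A$, and new vectors other than the $r$ initial ones lie outside the model.

\pausa
The proof compares each stretch of $\tau$ products with $\tau$ full block Krylov steps, which would seem to lose a factor $r$ in the count. To avoid this loss we use a single scalar polynomial to certify that Arnoldi's method has not yet converged. We show that the certificate survives any stretch that takes up a fraction $1/r$ of the remaining products. At the end of the stretch, the unexplored part of $A$ is again a Gaussian perturbation of a known matrix. So the argument can be repeated, and only the products actually made have been spent.

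\pausa
Optimality of Krylov methods has been studied from other points of view. Chou \cite{Chou} and Nemirovsky \cite{Nem} proved it for deterministic algorithms, up to a factor two in the number of products and in the worst case over orthogonally invariant classes. Lower bounds for randomized algorithms appear in \cite{BN,BHSW,Chewi,DEM,SER}. These allow arbitrary queries, which we do not, but they are proved for specially constructed hard distributions. Meyer, Musco and Musco \cite{MMM} and Chen et al.\ \cite{CEMMR} showed that one starting vector, or a small block, achieves the low-rank approximation guarantees of a large block up to logarithmic factors in the number of products. They also use a small random perturbation to separate the eigenvalues. These results compare upper bounds, whereas Eq.~\eqref{eq intro1} compares actual errors. Kuijlaars \cite{Kui} described the limiting distribution of the Ritz values of the Lanczos method, and Theorem \ref{teo ritz} transfers such descriptions to adaptive rules. Among our tools, conditioning a Gaussian matrix on adaptive queries is standard \cite{BHSW,SER}, and the bordered determinants come from Rosenbrock's system matrix \cite{Ros}. Matrix polynomials were used to study random block Krylov spaces by Shao \cite{Shao}. The regularity of Gaussian perturbations is due to \cite{APSSS,BGKS,BKMS}.

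\pausa
Section \ref{sec prelim} fixes notation. The main results are stated in Section \ref{sec main}. In Section \ref{sec proofs} we derive them from five technical statements, which are proved in Section \ref{sec app}. Section \ref{sec exa} contains examples that show the role of the hypotheses and the size of the necessary loss.

\section{Preliminaries}\label{sec prelim}

\noindent{\bf Notation and terminology}. We write $\I_n=\{1,\ldots,n\}$. The range of a matrix $F$ is $R(F)$, its singular values are $s_1(F)\geq s_2(F)\geq\ldots$, and $\|F\|_2=s_1(F)$. For a square matrix $B$ we set $\chi_B(z)=\det(z-B)$. The orthogonal projection onto a subspace $\cT$ is $P_\cT$. Block Krylov spaces are indexed by their degree:
$$\cK_t(B,\cT)=\cT+B(\cT)+\ldots+B^t(\cT)\,,\qquad \cK_{-1}(B,\cT)=\{0\}\,.$$
For a matrix or a vector $H$ we let $\cK_t(B,H)=\cK_t(B,R(H))$. A \emph{standard Gaussian} matrix has independent entries with density $\pi^{-1}e^{-|z|^2}$ on $\C$. A \emph{GUE} matrix is $(G+G^*)/\sqrt2$, with $G$ square and standard Gaussian.

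\pausa
{\bf Principal angles and Ritz values}. Let the columns of $X$ be an orthonormal basis of $\cX$. The sines of the principal angles $\theta_i(\cX,\cT)$, $1\leq i\leq\dim\cX$, are the singular values of $(1-P_\cT)X$. We denote by $\Theta(\cX,\cT)$ the diagonal matrix of these angles, and we write $\angle(x,\cT)$ when $\cX=\C x$. The Ritz values of $A$ on $\cT$ are the eigenvalues of the compression of $A$ to $\cT$.

\pausa
{\bf Volumes}. If $F$ has $p$ columns, let $\vol(F)=\det(F^*F)^{1/2}=s_1(F)\cdots s_p(F)$. We use the standard relations $|\det(Y^*F)|\leq\vol(Y)\vol(F)$, $\vol(TF)\leq\|T\|_2^p\vol(F)$ and
\begin{equation}\label{eq vol}
\vol[\,S\ \ F\,]=\vol(S)\,\vol\big((1-P_{R(S)})F\big)\,,\qquad \vol\big((1-P_{R(S)})F\big)=\min_Z\,\vol(F-SZ)\,.
\end{equation}
If $Z$ has $e\leq p$ columns, then $\vol(FZ)$ is at least $\vol(Z)$ times the product of the $e$ smallest singular values of $F$.

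\pausa
Suppose that each column of $W$ lies in the span of the columns of $V$ and the images under $A$ of the preceding columns of $W$. Then $[\,0\ \ W\,]=[\,V\ \ AW\,]N$ with $N$ strictly upper triangular, so
\begin{equation}\label{eq triang}
[\,V\ \ (A-z)W\,]=[\,V\ \ AW\,]\,(1-zN)\,,\qquad\det(1-zN)=1\,.
\end{equation}
In particular, the range and the volume of the left-hand side do not depend on $z\in\C$.

\section{Main results}\label{sec main}

We first describe the best expansion when nothing restricts the choices. Then we turn to computable expansions of general matrices, and finally to the Hermitian case. All proofs are in Section \ref{sec proofs}.

\subsection{Optimal expansion over several steps}

For $q=1$ the next statement is contained in \cite[Theorem 3.2]{AMS}.

\begin{pro}\label{pro horner}
Let $A\in\C^{n\times n}$, let $\cX,\cV\subset\C^n$ be subspaces with $\dim\cX=d$, and let $q\geq1$. Consider all sequences
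$$\cV_0=\cV\,,\qquad\cV_t=\cV_{t-1}+A(\cW_t)\,,\qquad\cW_t\subset\cV_{t-1}\,,\quad\dim\cW_t\leq d\,,\quad t\in\I_q\,.$$
Each of them satisfies $\Theta(\cX,\cV_q)\geq\Theta(\cX,\cK_q(A,\cV))$, and one of them attains equality.
\end{pro}

\noindent The optimal sequence is built by Horner's scheme. Already its first step depends on $A^q(\cV)$.

\subsection{Computable expansions}

\begin{nota}\label{nota1} The following data are fixed from now on.
\begin{enumerate}
\item Integers $r\geq1$ and $n\geq3r$, and numbers $0<\sigma\leq1$ and $0<\delta\leq1/2$. We set $\omega=n/(\sigma\delta)$.
\item Deterministic matrices $A_0\in\C^{n\times n}$ and $V_0\in\C^{n\times r}$ with $\|A_0\|_2\leq1$ and $\|V_0\|_2\leq1$.
\item $A=A_0+\sigma G$ and $V=V_0+\sigma G'$, where $G'$ is standard Gaussian and independent of $G$. In the \emph{general case}, $G$ is standard Gaussian. In the \emph{Hermitian case}, $A_0=A_0^*$ and $G$ is GUE.
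\item $\cV=R(V)$, $v$ is the first column of $V$, and $\cL_k=\cK_k(A,v)$.
\item For integers $k,s\geq0$, and with $C$ a sufficiently large absolute constant,
$$M_{k,s}=\omega^{\,C\,r^2\log\left(2+\frac{k}{s+1}\right)}\,,\qquad M_k=M_{k,0}\,.$$
\end{enumerate}
\end{nota}

\noindent The choice $V_0=0$ gives a Gaussian starting subspace.

\begin{fed}\label{def comp}
An \emph{expansion} of $\cV$ is a sequence of subspaces
$$\cS_0=\cV\,,\qquad\cS_k=\cS_{k-1}+\C\,Aw_k\quad\text{with}\quad w_k\in\cS_{k-1}\,,\quad 1\leq k\leq n-r\,.$$
It is \emph{proper} if the vectors $w_k$ are linearly independent. It is \emph{computable} if each $w_k$ is a Borel function of $V,Aw_1,\ldots,Aw_{k-1}$. These functions may depend on $A_0$, $V_0$ and $\sigma$ in any way.
\end{fed}

\begin{rem}\label{rem cubre}
The definition covers every algorithm that creates vectors from $V$ only by linear combinations and products with $A$, and that has no other access to $A$. Randomized rules are covered by conditioning on their random choices. Examples are the block Krylov method, the residual Arnoldi method \cite{LS} and its refined version \cite{WZ}, Jia's computable expansions \cite{Jia}, and their variants with restarts or polynomial filters. After $k$ products, every vector held by such an algorithm lies in $\cS_k$. In particular, the space produced by $t\geq1$ iterations of \cite[Algorithm 3.2]{AMS}, with standard or refined Rayleigh--Ritz extraction, lies in $\cS_k$ for $k=2r+d(t-1)$. An expansion fails to be proper only if it asks for a product that it already knows.
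\end{rem}

\noindent For an expansion $(\cS_k)$ and $z\notin\spec(A)$, define
$$E_k(z)=\vol\big((1-P_{\cS_k})(z-A)^{-1}V\big)\,,\qquad e_k(z)=\dist\big((z-A)^{-1}v,\ \cL_k\big)\,.$$
The second quantity does not depend on the expansion.

\begin{teo}[Conservation law]\label{teo conserv}
In the setting of Notation \ref{nota1}, let $(\cS_k)$ be a proper computable expansion. With probability at least $1-\delta$, for all $0\leq k\leq n-3r$ and all $z\notin\spec(A)$,
$$\frac{e_k(z)}{M_k\,(1+|z|)^{3r}}\ \leq\ E_k(z)\ \leq\ M_k\,e_k(z)\,.$$
\end{teo}

\begin{teo}[Near-optimality of the Arnoldi expansion]\label{teo arnoldi}
In the setting of Notation \ref{nota1}, let $(\cS_k)$ be a computable expansion. With probability at least $1-\delta$,
$$\|\sin\Theta(\cX,\cL_{k+s})\|\ \leq\ M_{k,s}\,\|\sin\Theta(\cX,\cS_k)\|$$
for all $k,s\geq0$ with $k+s\leq n-3r$, all $A$-invariant subspaces $\cX\neq\{0\}$ and all unitarily invariant norms.
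\end{teo}

\noindent Since the right-hand side involves the whole space $\cS_k$, the theorem limits the accuracy of every method for extracting eigenvectors from it.

\subsection{The Hermitian case: Ritz values and known targets}

For Hermitian $A$ and $x\in\R$, let $N(\cT,x)$ be the number of Ritz values of $A$ on $\cT$ that exceed $x$, counted with multiplicity.

\begin{teo}[Rigidity of Ritz values]\label{teo ritz}
In the Hermitian case of Notation \ref{nota1}, let $(\cS_k)$ be a proper computable expansion. With probability at least $1-\delta$, for all $0\leq k\leq n-3r$ and all $x\in\R$,
$$\big|N(\cS_k,x)-N(\cL_k,x)\big|\ \leq\ C'\,r^2\,\log(k+2)\,\log^2\omega\,,$$
where $C'$ is an absolute constant.
\end{teo}

\begin{rem}
Let $n\to\infty$ with $\delta=1/n$, $\sigma\geq n^{-a}$ and $r\leq n^{1/2-\varepsilon}$, for fixed $a,\varepsilon>0$. Then $\log M_k$ and the bound in Theorem \ref{teo ritz} are both $o(n)$. Therefore, if a computable expansion approximates an eigenvector to within $e^{-cn}$, the Arnoldi space approximates it to within $e^{-cn+o(n)}$ with the same number of products. In the Hermitian case, suppose that $k/n\to\alpha\in(0,1)$ and that the Ritz values on $\cL_k$ have a limiting distribution, as in \cite{Kui}. Then the Ritz values of every proper computable expansion have the same limit. This holds even for a rule designed to favor one part of the spectrum.
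\end{rem}

\noindent The stepwise optimal expansion \cite[Algorithm 3.1]{AMS} is
\begin{equation}\label{eq greedy}
\cV_t=\cV_{t-1}+P_{\cV_{t-1}+A(\cV_{t-1})}(\cX)\,.
\end{equation}
It uses the exact target, which in Notation \ref{nota1} depends on $G$. To include it, we keep the target fixed and perturb only its orthogonal complement. Let $\Lambda\in\C^{d\times d}$ be Hermitian and let $V_1\in\C^{d\times r}$, both deterministic, with $\|\Lambda\|_2\leq2$ and $\|V_1\|_2\leq1$. Set
\begin{equation}\label{eq tilde}
\tilde A=\begin{bmatrix}\Lambda&0\\0&A\end{bmatrix},\qquad\tilde V=\begin{bmatrix}V_1\\V\end{bmatrix},\qquad\cX=\C^d\oplus\{0\}\,.
\end{equation}
A computable expansion for $(\tilde A,\tilde V)$ may depend on $\cX$ and $\Lambda$, because they are not random.

\begin{teo}\label{teo known}
In the Hermitian case of Notation \ref{nota1}, let $(\tilde\cS_k)$ be a computable expansion for the pair $(\tilde A,\tilde V)$ of Eq.~\eqref{eq tilde}. Let $\cY\subset\cX$ be a subspace of dimension $e\geq1$ on which $\tilde A$ acts as a scalar $\lambda$, and assume that $\cY\cap R(\tilde V)^\perp=\{0\}$. Set $g=\dist(\lambda,\spec(A))$. With probability at least $1-\delta$, for all $0\leq k\leq n-3r$,
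$$\prod_{i=1}^e\tan\theta_i(\cY,\tilde\cS_k)\ \geq\ \frac{g^r}{M_k}\ \min\big\{\|\phi(A)\|_2:\ \phi\in\C[z],\ \deg\phi\leq k+1,\ \phi(\lambda)=1\big\}\,.$$
\end{teo}

\begin{rem}
When Eq.~\eqref{eq greedy} is applied to $(\tilde A,\tilde V)$, the space $\cV_t$ lies in $\tilde\cS_k$ for a computable expansion and $k=r+d(t-1)$. Take $d=1$. The minimum in Theorem \ref{teo known} is then the classical convergence factor of the Lanczos method after $r+t$ products. So the extra starting vectors improve on that factor by at most $M_k/g^r$, although every step is optimal. This is consistent with the small effect of oversampling reported in \cite[Section 5]{AMS}.
\end{rem}

\section{Proofs of the main results}\label{sec proofs}

\begin{proof}[Proof of Proposition \ref{pro horner}]
Put $\cK=\cK_q(A,\cV)$. By induction $\cV_t\subset\cK_t(A,\cV)$, which gives the inequality. Let $X$ have $d$ orthonormal columns spanning $\cX$, let $R(V)=\cV$, and write $P_\cK X=\sum_{j=0}^qA^jVC_j$. Define $W_1=VC_q$ and $W_{t+1}=AW_t+VC_{q-t}$ for $t\in\I_q$, and take $\cW_t=R(W_t)$. Then $R(W_{t+1})\subset\cV_t$ for $0\leq t\leq q$, so the sequence is admissible. Since $W_{q+1}=P_\cK X$ and $\cV_q\subset\cK$, we get $P_{\cV_q}X=P_\cK X$. Hence the principal angles coincide.
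\end{proof}

\noindent{\bf The unexplored pair}. Suppose that an expansion has orthonormal vectors $w_j$ and that $\dim\cS_k=k+r<n$. Let $Q=[\,w_1\cdots w_k\,]$ and $\cQ_k=R(Q)$, so that $\cQ_k+A(\cQ_k)\subset\cS_k$. Let the columns of $U$ and of $S_\perp$ be orthonormal bases of $\cS_k\ominus\cQ_k$ and of $\cS_k^\perp$. The \emph{unexplored pair} at time $k$ is
\begin{equation}\label{eq pair}
B_k=S_\perp^*AS_\perp\in\C^{m\times m}\,,\qquad H_k=S_\perp^*AU\in\C^{m\times r}\,,\qquad m=n-k-r\,.
\end{equation}
For a computable expansion, let $\cF_k$ be the $\sigma$-algebra generated by $V,Aw_1,\ldots,Aw_k$. We choose $U$ and $S_\perp$ to be $\cF_k$-measurable.

\begin{lem}\label{lem cond}
Every computable expansion is almost surely contained, term by term, in a computable expansion with orthonormal vectors $w_k$, and the two coincide if the first is proper. For the second, $\dim\cS_k=k+r$ almost surely. Moreover, given $\cF_k$, the matrices
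$$\sigma^{-1}(B_k-S_\perp^*A_0S_\perp)\qquad\text{and}\qquad\sigma^{-1}(H_k-S_\perp^*A_0U)$$
are independent. The first has the same type as $G$ and the second is standard Gaussian.
\end{lem}

\noindent We call a square matrix $B$ \emph{$K$-regular} if $\|B\|_2\leq K$, its eigenvalues are simple and at mutual distances at least $1/K$, and $B=XDX^{-1}$ with $D$ diagonal, $\|X\|_2\leq1$ and $\|X^{-1}\|_2\leq K$.

\begin{lem}\label{lem reg}
There is an absolute constant $C_0\geq4$ with the following property. Let $m\leq n$ and $B=B_0+\sigma G_m\in\C^{m\times m}$ with $\|B_0\|_2\leq1$, where either $G_m$ is standard Gaussian, or $G_m$ is GUE and $B_0=B_0^*$. Then $B$ is $\omega^{C_0}$-regular with probability at least $1-\omega^{-3}$.
\end{lem}

\noindent Both lemmas are proved in Section \ref{app gauss}. From now on $K=\omega^{C_0}$. Since $\omega\geq6$, we have $K\geq200\,n$ and $K\geq1/\sigma$.

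\pausa
{\bf Two sets of polynomials}. For $B\in\C^{m\times m}$ and $H,Y\in\C^{m\times r}$ with $r\leq m$, let
\begin{equation}\label{eq qY}
q_Y(z)=\det\begin{bmatrix}z-B&-H\\Y^*&0\end{bmatrix}=\chi_B(z)\,\det\big(Y^*(z-B)^{-1}H\big)\,.
\end{equation}
This is a polynomial of degree at most $m-r$. For a subspace $\cT\subset\C^m$, define
$$\cC_{B,H}(\cT)=\text{convex hull of }\{q_Y:\ R(Y)\subset\cT^\perp,\ \|Y\|_2\leq1\}\,.$$
This set decreases when $\cT$ increases. For $Z\in\C^{r\times r}$ we have $q_{YZ}=\overline{\det Z}\,q_Y$. Hence the set is stable under multiplication by scalars of modulus at most one, and
\begin{equation}\label{eq escala}
q_Y\in\vol(Y)\,\cC_{B,H}(\cT)\qquad\text{whenever }R(Y)\subset\cT^\perp\,.
\end{equation}
For $z\notin\spec(B)$ we also have
\begin{equation}\label{eq max}
\max\{|q(z)|:\ q\in\cC_{B,H}(\cT)\}=|\chi_B(z)|\,\vol\big((1-P_\cT)(z-B)^{-1}H\big)\,.
\end{equation}
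When the volume is nonzero, the maximum is attained at an orthonormal basis $Y$ of the range of $(1-P_\cT)(z-B)^{-1}H$.

The second set depends only on the spectrum. If $B$ has simple eigenvalues $\mu_1,\ldots,\mu_m$ and $0\leq N<m$, let
$$\cD_B(N)=\Big\{q\in\C[z]:\ \deg q\leq N,\ \ \sum_{j=1}^m\Big|\frac{q(\mu_j)}{\chi_B'(\mu_j)}\Big|\leq1\Big\}\,.$$
The summands are the moduli of the residues of $q/\chi_B$.

\begin{pro}\label{pro renew}
Consider the pair of Eq.~\eqref{eq pair}, with $m\geq r$, and let $c_k=\vol[\,V\ \ AQ\,]>0$. Then
$$\cC_{A,V}\big(\cK_\tau(A,\cS_k)\big)=c_k\ \cC_{B_k,H_k}\big(\cK_{\tau-1}(B_k,H_k)\big)\qquad\text{for all }\tau\geq0\,.$$
\end{pro}

\noindent The next result is the main estimate. Its constants do not depend on $\tau$.

\begin{pro}\label{pro window}
Let $r\leq m\leq n$, and let $B\in\C^{m\times m}$ be a deterministic $K$-regular matrix.
\begin{enumerate}
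\item If $H\in\C^{m\times r}$ and $\|H\|_2\leq K$, then $\cC_{B,H}(\{0\})\subset K^{4r}\,\cD_B(m-r)$.
\item Let $H=H_0+\sigma G'\in\C^{m\times r}$, with $H_0$ deterministic and $G'$ standard Gaussian. Let $\tau\geq1$ satisfy $r(\tau+1)\leq m$. With probability at least $1-1/K$,
\begin{equation}\label{eq window}
\cD_B\big(m-r(\tau+1)\big)\subset K^{6r}\,\cC_{B,H}\big(\cK_{\tau-1}(B,H)\big)\,.
\end{equation}
\end{enumerate}
\end{pro}

\begin{lem}\label{lem grado}
Let $A\in\C^{n\times n}$ be $K$-regular and set $\Phi_N(z)=\max\{|q(z)|:q\in\cD_A(N)\}$. Then
$$0<\Phi_{N-1}(z)\leq\Phi_N(z)\leq K^3(1+|z|)\,\Phi_{N-1}(z)\qquad\text{for }1\leq N<n\text{ and }z\in\C\,.$$
\end{lem}

\noindent These three statements are proved in Sections \ref{app det} and \ref{app window}.

\pausa
{\bf The good event}. Fix a computable expansion with orthonormal vectors $w_k$. Let $\Omega$ be the event on which $\dim\cS_k=k+r$ for all $k$ and the following hold.
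\begin{enumerate}
\item[(a)] The matrices $A$ and $B_j$, for $0\leq j\leq n-3r$, are $K$-regular, and $\|V\|_2\leq K$.
\item[(b)] Eq.~\eqref{eq window} holds for all admissible $\tau$ for the pairs $(A,V)$ and $(B_j,H_j)$, $0\leq j\leq n-3r$. It also holds, with $r$ replaced by $1$, for the pair $(A,v)$.
\item[(c)] $\|\Pi v\|_2\geq K^{-2}$ for the spectral projection $\Pi$ of each eigenvalue of $A$.
\end{enumerate}
By Lemmas \ref{lem cond} and \ref{lem reg}, and Markov's inequality for $\|G'\|_F^2$, condition (a) fails with probability at most $(n+1)\omega^{-3}$. Condition (b) consists of at most $2n^2$ inclusions. For each of them we apply Proposition \ref{pro window} conditionally on $A$, or on $\cF_j$ and $B_j$. Thus the probability that (a) holds and (b) fails is at most $2n^2/K$. In (c) we have $\|\Pi v\|_2\geq|u^*v|$ for a unit vector $u$ determined by $A$, so (c) fails with probability at most $nK^{-4}\sigma^{-2}\leq n/K^2$. Since $n\leq\delta\omega$ and $K\geq\omega^4$, we conclude that $\Prob(\Omega)\geq1-\delta$.

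\begin{teo}\label{teo core}
Let $k,s\geq0$ with $k+s\leq n-3r$, and put $\ell=1+r\log\big(1+\frac k{s+1}\big)$. On $\Omega$,
\begin{equation}\label{eq core}
K^{-6r-10r\ell}\ \cD_A(n-k-s-3r)\ \subset\ \cC_{A,V}(\cS_k)\ \subset\ K^{4r}\,\cD_A(n-k-2r)\,.
\end{equation}
Moreover, on $\Omega$ and for $0\leq j\leq n-2$,
\begin{equation}\label{eq core1}
K^{-6}\,\cD_A(n-j-2)\ \subset\ \cC_{A,v}(\cL_j)\ \subset\ K^4\,\cD_A(n-j-2)\,.
\end{equation}
\end{teo}

\begin{proof}
By Proposition \ref{pro renew} with $\tau=0$, the elements of $\cC_{A,V}(\cS_k)$ have degree at most $n-k-2r$. They also belong to $\cC_{A,V}(\{0\})$, so item 1 of Proposition \ref{pro window} gives the second inclusion in Eq.~\eqref{eq core}. If $y\perp\cL_j$, then $y^*(z-A)^{-1}v=O(z^{-j-2})$ at infinity, and the second inclusion in Eq.~\eqref{eq core1} follows in the same way. The first inclusion in Eq.~\eqref{eq core1} is (b) for $(A,v)$ and $\tau=j+1$.

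Now let $N=n-k-s-3r$ and fix $q\in\cD_A(N)$. By (b) for $(A,V)$ and $\tau=1$, we have $q\in K^{6r}\cC_{A,V}(\cS_0)$. We claim that if $0\leq j<j+\tau\leq k$ and
\begin{equation}\label{eq tau}
r\tau\leq k-j+s+r\,,
\end{equation}
then for every $t>0$
\begin{equation}\label{eq paso}
q\in t\,\cC_{A,V}(\cS_j)\quad\Longrightarrow\quad q\in t\,K^{10r}\,\cC_{A,V}(\cS_{j+\tau})\,.
\end{equation}
Put $m=n-j-r$, and note that $\|H_j\|_2\leq\|A\|_2\leq K$. Proposition \ref{pro renew} and item 1 of Proposition \ref{pro window} give
$$q\in t\,c_j\,\cC_{B_j,H_j}(\{0\})\subset t\,c_j\,K^{4r}\,\cD_{B_j}(m-r)\,.$$
Eq.~\eqref{eq tau} says exactly that $N\leq m-r(\tau+1)$. Hence $\tau$ is admissible, and $q$ belongs to $t\,c_jK^{4r}\cD_{B_j}(m-r(\tau+1))$. By (b) and Proposition \ref{pro renew},
$$q\in t\,c_j\,K^{10r}\,\cC_{B_j,H_j}\big(\cK_{\tau-1}(B_j,H_j)\big)=t\,K^{10r}\,\cC_{A,V}\big(\cK_\tau(A,\cS_j)\big)\,.$$
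Whatever the rule does after time $j$, we have $\cS_{j+\tau}\subset\cK_\tau(A,\cS_j)$. This proves Eq.~\eqref{eq paso}.

Starting from $j=0$, apply Eq.~\eqref{eq paso} repeatedly with
$$\tau=\min\Big\{k-j\,,\ \Big\lceil\frac{k-j+s+1}r\Big\rceil\Big\}\,,$$
which satisfies Eq.~\eqref{eq tau}, until $j=k$. Each application other than the last multiplies $k-j+s+1$ by at most $1-1/r\leq e^{-1/r}$. This quantity starts at $k+s+1$ and is never below $s+1$. So there are at most $\ell$ applications, and the first inclusion in Eq.~\eqref{eq core} follows.
\end{proof}

\noindent In the next three proofs we use Lemma \ref{lem cond} to assume that the $w_k$ are orthonormal, and we work on $\Omega$. For Theorem \ref{teo arnoldi} this is legitimate because enlarging $\cS_k$ does not increase the angles.

\begin{proof}[Proof of Theorem \ref{teo conserv}]
Eq.~\eqref{eq max} and Theorem \ref{teo core} with $s=0$ give
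\begin{align*}
K^{-6r-10r\ell}\,\Phi_{n-k-3r}(z)&\leq|\chi_A(z)|\,E_k(z)\leq K^{4r}\,\Phi_{n-k-2r}(z)\,,\\
K^{-6}\,\Phi_{n-k-2}(z)&\leq|\chi_A(z)|\,e_k(z)\leq K^4\,\Phi_{n-k-2}(z)\,.
\end{align*}
Hence $E_k(z)\leq K^{4r+6}e_k(z)$. Using Lemma \ref{lem grado} $3r-2$ times, we also get
\begin{equation}\label{eq lower}
0<e_k(z)\leq K^{15r+10r\ell}\,(1+|z|)^{3r}\,E_k(z)\,.
\end{equation}
Both powers of $K$ are at most $M_k$ if $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo arnoldi}]
Let $x$ be a unit eigenvector of $A$, with eigenvalue $\lambda$ and spectral projection $\Pi$. Write $(z-A)^{-1}=\Pi/(z-\lambda)+F(z)$. By regularity, $\|\Pi\|_2\leq K$ and $\|F(\lambda)\|_2\leq K^2$. Since $\Pi$ has rank one, the polynomial of Eq.~\eqref{eq qY} for the pair $(A,V)$ satisfies
\begin{equation}\label{eq res}
\frac{q_Y(\lambda)}{\chi_A'(\lambda)}=\tr\big(\adj(Y^*F(\lambda)V)\ Y^*\Pi V\big)\,.
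\end{equation}
Suppose that $R(Y)\subset\cS_k^\perp$ and $\|Y\|_2\leq1$. Then $Y^*\Pi V$ has rank at most one and norm at most $K^2\sin\angle(x,\cS_k)$, and the adjugate has norm at most $K^{3(r-1)}$. By convexity and Eq.~\eqref{eq core},
$$\frac{\Phi_{n-k-s-3r}(\lambda)}{|\chi_A'(\lambda)|}\leq K^{9r+10r\ell}\,\sin\angle(x,\cS_k)\,.$$
For the pair $(A,v)$, the right-hand side of Eq.~\eqref{eq res} is $y^*\Pi v$. We maximize it over unit vectors $y\perp\cL_{k+s}$ and use (c) and Eq.~\eqref{eq core1}:
$$K^{-2}\sin\angle(x,\cL_{k+s})\leq K^4\,\frac{\Phi_{n-k-s-2}(\lambda)}{|\chi_A'(\lambda)|}\,.$$
Since $1+|\lambda|\leq K^2$, Lemma \ref{lem grado} gives $\Phi_{n-k-s-2}(\lambda)\leq K^{5(3r-2)}\Phi_{n-k-s-3r}(\lambda)$. Therefore
$$\sin\angle(x,\cL_{k+s})\leq K^{24r+10r\ell}\,\sin\angle(x,\cS_k)\,.$$
If $\cX$ is invariant, each unit vector $u\in\cX$ is the sum of at most $n$ eigenvectors $\Pi u\in\cX$, of norm at most $K$. It follows that
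$$\|\sin\Theta(\cX,\cL_{k+s})\|_2\leq n\,K^{1+24r+10r\ell}\,\|\sin\Theta(\cX,\cS_k)\|_2\,.$$
After normalization, every unitarily invariant norm lies between $\|\cdot\|_2$ and $n\|\cdot\|_2$. The resulting factor $n^2K^{1+24r+10r\ell}$ is at most $M_{k,s}$ if $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo ritz}]
In this proof all implied constants are absolute. Set
$$L=r^2\log(k+2)\log K\,,\qquad\cR=\{z\in\C:\ \im z\geq K^{-4},\ |z|\leq K^4\}\,.$$
Let $S=[\,Q\ \ U\,]$, whose columns are an orthonormal basis of $\cS_k$, and let $T=S^*AS$. Eq.~\eqref{eq triang} applies with $W=S$, so $c=\vol[\,V\ \ (z-A)S\,]$ does not depend on $z$. By Eq.~\eqref{eq vol},
$$c=\vol\big((z-A)S\big)\ \min_Z\,\vol\Big((z-A)\big((z-A)^{-1}V-SZ\big)\Big)\,.$$
For $z\in\cR$ the singular values of $z-A$ lie in $[K^{-4},2K^4]$. So the minimum equals $E_k(z)$ up to a factor $K^{O(r)}$. In particular $c>0$, by Eq.~\eqref{eq lower}.

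Next, $(z-A)S=(S-F)(z-T)$, where $F=(1-P_{\cS_k})AS(z-T)^{-1}$. This matrix has rank at most $r$ and norm at most $K^5$, and $S^*F=0$. Thus
$$\vol\big((z-A)S\big)=|\chi_T(z)|\,\det(1+F^*F)^{1/2}=|\chi_T(z)|\,K^{O(r)}\,.$$
We have shown that
$$\log|\chi_T(z)|=\log c-\log E_k(z)+O(r\log K)\qquad\text{on }\cR\,.$$
The same argument applies to the Lanczos basis of $\cL_k$. It gives this relation for the compression $T'$ of $A$ to $\cL_k$, with $e_k$ in place of $E_k$ and another constant $c'>0$.

Let $\vartheta_i$ and $\vartheta_i'$ be the eigenvalues of $T$ and $T'$. With principal branches on the upper half-plane, define
$$f(z)=\sum_{i=1}^{k+r}\log(z-\vartheta_i)-\sum_{i=1}^{k+1}\log(z-\vartheta_i')\,.$$
The bounds of Theorem \ref{teo conserv} hold on $\Omega$, so $\re f=\log(c/c')+O(L)$ on $\cR$. If $|x|\leq2K$ and $K^{-3}\leq y\leq K^3$, the disc with center $x+iy$ and radius $y/2$ lies in $\cR$. The gradient estimate for harmonic functions then gives $|f'(x+iy)|=O(L/y)$. Integrating in $y$,
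$$\im f(x+iK^{-3})=\im f(x+iK^3)+O(L\log K)\,.$$
At $x+iK^3$ every argument equals $\pi/2+O(K^{-2})$, so $\im f(x+iK^3)=O(r)$.

Call $x$ \emph{separated} if its distance to all $\vartheta_i$ and $\vartheta'_i$ is at least $K^{-2}$. For such $x$, the argument of $x+iK^{-3}-\vartheta_i$ is within $1/K$ of $\pi$ if $\vartheta_i>x$, and within $1/K$ of $0$ otherwise. The same holds for $\vartheta_i'$. Hence
\begin{equation}\label{eq conteo}
N(\cS_k,x)-N(\cL_k,x)=O(L\log K)
\end{equation}
for all separated $x$ with $|x|\leq2K$.

Let $x\in[-K,K]$ be arbitrary. The points that are not separated have measure at most $4n/K^2<1/(2K)$, so the interval $[x,x+1/(2K)]$ contains a separated point. This interval contains at most one eigenvalue of $A$. In a suitable orthonormal basis, $A$ differs from $T\oplus B_k$ by a Hermitian matrix of rank at most $2r$. By Weyl's inequalities the interval contains $O(r)$ of the $\vartheta_i$, and similarly $O(1)$ of the $\vartheta'_i$. So Eq.~\eqref{eq conteo} holds at $x$ too. For $|x|>K$ the difference is $0$ or $r-1$.
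\end{proof}

\begin{proof}[Proof of Theorem \ref{teo known}]
The projections of the spaces $\tilde\cS_k$ onto the summand $\C^n$ form a computable expansion for $(A,V)$, since a product with $\tilde A$ is determined by $\Lambda$ and one product with $A$. Let $(\cS_k)$ be the expansion that contains it, given by Lemma \ref{lem cond}. We work on its event $\Omega$. Almost surely $g>0$, and the hypothesis on $\cY$ implies $e\leq r$.

Let the columns of $Y$ be an orthonormal basis of $\cY$, and set $Z=P_{\tilde\cS_k}Y\,(Y^*P_{\tilde\cS_k}Y)^{-1}$. Then $Y^*Z=1$, and the singular values of $Z-Y$ are the numbers $\tan\theta_i(\cY,\tilde\cS_k)$. By Eq.~\eqref{eq triang} we can write
$$Z=\tilde V\Gamma+(\tilde A-\lambda)W\qquad\text{with}\quad\Gamma\in\C^{r\times e}\,,\quad R(W)\subset\tilde\cS_k\,.$$
Multiplying by $Y^*$ gives $Y^*\tilde V\Gamma=1$. As $\|Y^*\tilde V\|_2\leq\|V_1\|_2\leq1$, we get $\vol(\Gamma)\geq1$.

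Let $Z_2$ consist of the last $n$ rows of $Z$, which are also those of $Z-Y$. Let $F=(1-P_{\cS_k})(\lambda-A)^{-1}V$. The last $n$ rows of the formula for $Z$ show that
$$F\,\Gamma=(1-P_{\cS_k})(\lambda-A)^{-1}Z_2\,.$$
Since $\|F\|_2\leq K/g$ and $\vol(F)=E_k(\lambda)$, it follows that
$$g^{-e}\prod_{i=1}^e\tan\theta_i(\cY,\tilde\cS_k)\geq g^{-e}\vol(Z_2)\geq\vol(F\,\Gamma)\geq(g/K)^{r-e}\,E_k(\lambda)\,.$$
Finally, let $\phi$ range over the polynomials in the statement. By (c),
$$e_k(\lambda)=\min_\phi\|(\lambda-A)^{-1}\phi(A)v\|_2\geq\frac1{2K^3}\,\min_\phi\|\phi(A)\|_2\,.$$
Eq.~\eqref{eq lower} at $z=\lambda$ completes the proof.
\end{proof}

\section{Examples}\label{sec exa}

The first two examples show that computability cannot be dropped. They use that $\cK_q(A,\cV)=\C^n$ almost surely when $r(q+1)\geq n$; see Step 2 in Section \ref{app window}. By Proposition \ref{pro horner}, any prescribed vector then belongs to $\cS_q$ for some expansion, with $q=\lceil n/r\rceil-1$.

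\begin{exa}[Optimal and computable expansions]
In the Hermitian case, let $A_0$ have eigenvalues $\cos(j\pi/(n-1))$, $0\leq j<n$. Take $V_0=0$, $\sigma=n^{-6}$, $\delta=1/n$ and $2\leq r\leq n/600$. The eigenvalues of $A_0$ are at least $2/n^2$ apart. The values of $|\chi_{A_0}'|$ at them agree up to a factor $2$, by the classical formula for the barycentric weights of these nodes.

Let $(\lambda_j,x_j)$ be the eigenpairs of $A$, with $\|x_j\|_2=1$. With probability $1-O(1/n)$ we have $\|\sigma G\|_2\leq n^{-4}$ and $\sigma/n\leq|x_j^*v|\leq\sigma n$ for all $j$. Then each difference of eigenvalues changes by a relative amount at most $n^{-2}$, so the numbers $|\chi_A'(\lambda_j)|$ agree up to an absolute constant. The vector $y$ defined by
$$y^*x_j=\big(\chi_A'(\lambda_j)\ x_j^*v\big)^{-1}$$
is orthogonal to $\cL_{n-2}$. Hence $\sin\angle(x_j,\cL_{n-2})\geq c\,n^{-5/2}$ for all $j$, with $c>0$ absolute.

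Apply Theorem \ref{teo arnoldi} with $s=n-3r-k$. For each computable expansion, with probability $1-O(1/n)$,
$$\sin\angle(x_j,\cS_k)\geq n^{-O(r^2)}\qquad\text{for all }j\in\I_n\text{ and all }k\leq0.99\,n\,.$$
The optimal expansion for $x_j$ contains $x_j$ exactly after fewer than $n/r$ products.
\end{exa}

\begin{exa}[Ritz values of unrestricted expansions]
In the Hermitian case, let $r=8$, let $n$ be a large multiple of $8$, and let $k=3n/8$. Choose $n/4$ eigenvalues of $A$. Some expansion reaches the sum of their eigenvectors within $n/8$ products, and then their whole invariant subspace within $n/4$ further products. Do this once for the $n/4$ largest eigenvalues and once for the $n/4$ smallest. Both spaces $\cS_k$ have dimension at most $k+8$. At a point $x$ between the two groups, the first has $N(\cS_k,x)\geq n/4$ and the second has $N(\cS_k,x)\leq n/8+8$. So without computability the counts in Theorem \ref{teo ritz} can differ by a fixed fraction of $n$.
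\end{exa}

\noindent A computable rule can imitate Horner's scheme by using $A_0$ in place of $A$. Each such attempt gains one power of $\sigma$. This shows that the exponent in Theorem \ref{teo conserv} must be at least of order $r\log(n/r)$ for $k=n-3r$ and large $n/r$. We do not know whether $r^2$ can be replaced by $r$ in the definition of $M_k$.

\begin{pro}\label{pro sharp}
In the setting of Notation \ref{nota1}, let $r\geq2$, $k=n-3r$ and $p=\lfloor\frac r2\log_2\frac n{3r}\rfloor$. Assume that the first column of $V_0$ is cyclic for $A_0$. Fix $z\notin\spec(A_0)$ and $\rho>0$. There is a proper computable expansion such that, almost surely on the event $\|G\|_2,\|G'\|_2\leq\rho$,
$$E_k(z)/e_k(z)=O(\sigma^p)\qquad\text{as }\sigma\to0\,.$$
The implied constant depends only on $A_0$, $V_0$, $z$ and $\rho$.
\end{pro}

\begin{proof}
By cyclicity, $e_k(z)$ tends to a positive limit as $\sigma\to0$. For an expansion with orthonormal vectors, put $b_i=\dist(Aw_i,\cS_{i-1})=O(1)$. Then $c_k=\vol(V)\,b_1\cdots b_k$. Proposition \ref{pro renew} and Eq.~\eqref{eq max} give $E_k(z)=O(c_k)$, because the bordered determinants for $(B_k,H_k)$ are bounded at $z$. So it suffices to find $p$ disjoint stretches of time on each of which the product of the $b_i$ is $O(\sigma)$.

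At time $j$, let $P=1-P_{\cQ_j}$, let $U$ be as in Eq.~\eqref{eq pair}, and let $\tau=\lfloor(n-j)/r\rfloor$. Since $r(\tau+1)>n-j=\dim\cQ_j^\perp$, the rule can find $a_0,\ldots,a_\tau\in\C^r$ with
$$\sum_{i=0}^\tau\|a_i\|_2^2=1\qquad\text{and}\qquad\sum_{i=0}^\tau(PA_0)^i\,Ua_i=0\,.$$
Put $u_\tau=Ua_\tau$ and $u_i=PAu_{i+1}+Ua_i$ for $0\leq i<\tau$. The rule multiplies $u_\tau,\ldots,u_1$ in this order, orthonormalized as in Lemma \ref{lem cond}. Each of them lies in the current search space when it is needed. Also $u_0=\sum_i(PA)^iUa_i=O(\sigma)$.

Let $W=[\,w_{j+1}\cdots w_{j+\tau}\,]$, $a(\zeta)=\sum_i\zeta^ia_i$ and $u(\zeta)=\sum_{i\geq1}\zeta^{i-1}u_i\in R(W)$. Then
$$Ua(\zeta)+(PA-\zeta)\,u(\zeta)=u_0\,.$$
By Parseval's identity there is $\zeta$ with $|\zeta|=1$ and $\|a(\zeta)\|_2\geq1$. For this $\zeta$, the matrix $[\,U\ \ (PA-\zeta)W\,]$ has bounded norm and smallest singular value $O(\sigma)$. So its volume is $O(\sigma)$. By Eq.~\eqref{eq triang} for the pair $(PA,U)$, this volume equals $\vol[\,U\ \ PAW\,]=b_{j+1}\cdots b_{j+\tau}$.

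Each stretch multiplies $n-j$ by at least $1-1/r\geq4^{-1/r}$. After $p$ stretches we still have $n-j\geq n\,4^{-p/r}\geq3r$, that is, $j\leq k$. The expansion is then continued in any proper way.
\end{proof}

\section{Appendix: proofs of the technical results}\label{sec app}

\subsection{Gaussian perturbations}\label{app gauss}

\begin{proof}[Proof of Lemma \ref{lem cond}]
Let $u_1,u_2,\ldots$ be the vectors multiplied by the given expansion. We construct orthonormal vectors $w_k$ so that, almost surely:
\begin{enumerate}
\item[(i)] $u_1,\ldots,u_k\in\cQ_k$ and $\dim\cS_k=k+r$;
\item[(ii)] for every $\cF_k$-measurable orthonormal basis $W$ of $\cQ_k^\perp$, the matrix $GW$ is standard Gaussian (general case), or $W^*GW$ is GUE (Hermitian case), and it is independent of $\cF_k$.
\end{enumerate}
By unitary invariance it is enough to check (ii) for one such basis. Both properties hold for $k=0$.

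Assume them for some $k<n-r$. By (i), the products $Au_1,\ldots,Au_k$ are $\cF_k$-measurable and lie in $\cS_k$. So the same is true of $u_{k+1}$. Choose measurably a unit vector $w_{k+1}\in\cS_k\ominus\cQ_k$ with $u_{k+1}\in\cQ_k+\C w_{k+1}$, and take $W=[\,w_{k+1}\ \ W'\,]$ in (ii). Then $\cF_{k+1}$ is generated by $\cF_k$ and the first column of $GW$, respectively of $W^*GW$. In the Hermitian case this uses that $Q^*Gw_{k+1}=(GQ)^*w_{k+1}$ is $\cF_k$-measurable. The matrix $GW'$, respectively $W'^*GW'$, is independent of that column and of $\cF_k$. This proves (ii) for $k+1$.

Given $\cF_k$, the component of $Aw_{k+1}$ in $\cS_k^\perp\subset R(W')$ is a nondegenerate Gaussian vector. So it is nonzero, and (i) holds for $k+1$. If the $u_i$ are linearly independent, then $u_1,\ldots,u_k$ span $\cQ_k$ and the two expansions coincide. The last assertion of the lemma is (ii) with $W=[\,U\ \ S_\perp\,]$.
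\end{proof}

\begin{proof}[Proof of Lemma \ref{lem reg}]
Let $\rho=\omega^4$. By Markov's inequality for $\|G_m\|_F^2$, we have $\|B\|_2\leq\rho$ except with probability $\omega^{-5}$. All the events below are intersected with $\{\|B\|_2\leq\rho\}$.

In the Hermitian case only the gaps need attention. After rescaling, \cite[Theorem 2]{APSSS} states that an interval of length $\varepsilon$ contains at least two eigenvalues of $B$ with probability at most $C_1m\varepsilon^2/\sigma^2$, where $C_1$ is absolute. Cover $[-\rho,\rho]$ by $O(\rho/\varepsilon)$ overlapping intervals of length $2\varepsilon$. We see that some gap is below $\varepsilon\leq1$ with probability $O(\rho m\varepsilon/\sigma^2)$. This is at most $\omega^{-5}$ when $\varepsilon$ is a suitable fixed negative power of $\omega$.

In the general case we follow the arguments of \cite{BKMS,BGKS}, in a form that allows any failure probability. For $z\in\C$ and $1\leq i\leq\min\{2,m\}$,
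\begin{equation}\label{eq sv}
\Prob\big(s_{m+1-i}(z-B)\leq\varepsilon\big)\leq m\,(m\varepsilon^2/\sigma^2)^i\,.
\end{equation}
Indeed, on this event one of the first $m+1-i$ columns of $z-B$ is within $\sqrt m\,\varepsilon$ of the span of the other $m-i$ of them. That span is independent of the column and has codimension at least $i$.

Almost surely the eigenvalues $\mu_j$ are simple, with spectral projections $\Pi_j$. Near $\mu_j$ we have $\|(z-B)^{-1}\|_2=\|\Pi_j\|_2/|z-\mu_j|+O(1)$. So the area of $\{z:s_m(z-B)\leq\varepsilon\}$ is asymptotic to $\pi\varepsilon^2\sum_j\|\Pi_j\|_2^2$ as $\varepsilon\to0$. Integrating Eq.~\eqref{eq sv} with $i=1$ over $|z|\leq2\rho$ and using Fatou's lemma,
$$\E\Big[\mathbf 1_{\{\|B\|_2\leq\rho\}}\sum_j\|\Pi_j\|_2^2\Big]\leq4\rho^2m^2/\sigma^2\,.$$
If $X$ is a matrix of unit eigenvectors, then $\|X\|_2\leq\sqrt m$ and $\|X^{-1}\|_F^2=\sum_j\|\Pi_j\|_2^2$. Hence, except with probability $\omega^{-5}$, the condition number of $X$ is at most a fixed power $t$ of $\omega$. We may rescale $X$ to have norm one.

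Suppose in addition that two eigenvalues are within $\varepsilon\leq1$ of each other. Then $s_{m-1}(z-B)\leq2t\varepsilon$ on a disc of radius $\varepsilon$. Integrating Eq.~\eqref{eq sv} with $i=2$ shows that this has probability at most
$$\frac{4\rho^2}{\varepsilon^2}\ m\,\Big(\frac{4mt^2\varepsilon^2}{\sigma^2}\Big)^2.$$
Again this is at most $\omega^{-5}$ when $\varepsilon$ is a suitable fixed negative power of $\omega$. The total failure probability is at most $3\omega^{-5}\leq\omega^{-3}$.
\end{proof}

\subsection{Determinants and residues}\label{app det}

\begin{proof}[Proof of Proposition \ref{pro renew}]
Write $B=B_k$, $H=H_k$ and $S=[\,Q\ \ U\,]$. Since $A(\cQ_k)\subset\cS_k$, every subspace $\cT\subset\C^m$ satisfies $S_\perp^*A(\cS_k\oplus S_\perp\cT)=R(H)+B(\cT)$. By induction,
$$\cK_\tau(A,\cS_k)=\cS_k\oplus S_\perp\cK_{\tau-1}(B,H)\,.$$
So the matrices whose range is orthogonal to $\cK_\tau(A,\cS_k)$ are the matrices $S_\perp Y$ with $R(Y)\perp\cK_{\tau-1}(B,H)$, and $\|S_\perp Y\|_2=\|Y\|_2$.

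Express the bordered matrix of Eq.~\eqref{eq qY} for $(A,V,S_\perp Y)$ in the orthonormal basis $[\,Q\ \ U\ \ S_\perp\,]$. It becomes
$$\begin{bmatrix}S^*(z-A)Q&*&*&-S^*V\\0&-H&z-B&0\\0&0&Y^*&0\end{bmatrix}.$$
After a permutation of columns this is block triangular. Its determinant is therefore
$$\pm\det\big(S^*[\,V\ \ (A-z)Q\,]\big)\ \det\begin{bmatrix}z-B&-H\\Y^*&0\end{bmatrix},$$
with a sign that depends only on the dimensions. By Eq.~\eqref{eq triang}, the first factor does not depend on $z$. Its modulus is $c_k$, because the columns of $[\,V\ \ AQ\,]$ form a basis of $\cS_k$. A factor of modulus one does not change the sets in the statement.
\end{proof}

\begin{proof}[Proof of item 1 in Proposition \ref{pro window}]
Let $\|Y\|_2\leq1$. On the circle of radius $1/(2K)$ around an eigenvalue we have $\|(z-B)^{-1}\|_2\leq2K^2$, and hence $|q_Y/\chi_B|\leq(2K^3)^r$. So each of the $m\leq K$ residues of $q_Y/\chi_B$ has modulus at most $(2K^3)^r/(2K)$. The sum of these moduli is at most $K^{4r}$, and we conclude by convexity.
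\end{proof}

\begin{proof}[Proof of Lemma \ref{lem grado}]
The first two inequalities are clear. Let $q\in\cD_A(N)$ have degree $N$, let $\zeta$ be one of its roots, and write $q(z)=(z-\zeta)\tilde q(z)$.

If $|\zeta|\geq2K$, all eigenvalues of $A$ are at distance at least $|\zeta|/2$ from $\zeta$. Then $\tilde q\in(2/|\zeta|)\,\cD_A(N-1)$, so $|q(z)|\leq2(1+|z|)\,\Phi_{N-1}(z)$.

If $|\zeta|<2K$, all eigenvalues but at most one are at distance at least $1/(2K)$ from $\zeta$. The moduli of the residues of $\tilde q/\chi_A$ at these eigenvalues add up to at most $2K$. Since $\deg\tilde q\leq n-2$, the sum of all the residues is zero, so the remaining one has modulus at most $2K$. Thus $\tilde q\in4K\,\cD_A(N-1)$, and
$$|q(z)|\leq4K(|z|+2K)\,\Phi_{N-1}(z)\leq K^3(1+|z|)\,\Phi_{N-1}(z)\,.\qedhere$$
\end{proof}

\subsection{Random block Krylov spaces}\label{app window}

We use G{\aa}rding's inequality \cite{Gar} for the determinant. It states that if $T_1,\ldots,T_r\in\C^{r\times r}$ are positive definite, then the coefficient of $t_1\cdots t_r$ in $\det(t_1T_1+\ldots+t_rT_r)$ is at least $r!\,\prod_j(\det T_j)^{1/r}$.

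\begin{lem}\label{lem anti}
Let $\Psi_1,\ldots,\Psi_r\in\C^{r\times r}$ be invertible. Let $h_1,\ldots,h_r\in\C^{1\times r}$ be independent rows, each the sum of a fixed row and $\sigma$ times a standard Gaussian row. Let $f(h_1,\ldots,h_r)$ be the determinant of the matrix with rows $h_j\Psi_j$. Then
$$\E\,|f(h_1,\ldots,h_r)|^{-1}\leq(3/\sigma)^r\,\prod_{j=1}^r|\det\Psi_j|^{-1/r}\,.$$
\end{lem}

\begin{proof}
Let $\epsilon_1,\ldots,\epsilon_r$ be the canonical row vectors. By the Cauchy--Binet formula, the sum of the $r^r$ numbers $|f(\epsilon_{i_1},\ldots,\epsilon_{i_r})|^2$ is the coefficient of $t_1\cdots t_r$ in $\det(\sum_jt_j\Psi_j^*\Psi_j)$. Since $r!/r^r\geq e^{-r}$, G{\aa}rding's inequality provides indices with
$$|f(\epsilon_{i_1},\ldots,\epsilon_{i_r})|\geq e^{-r/2}\prod_j|\det\Psi_j|^{1/r}\,.$$
For a standard Gaussian $g\in\C$ and any $a\in\C$ we have $\E|a+g|^{-1}\leq\E|g|^{-1}=\sqrt\pi$, because among discs of a given radius the centered one has the largest Gaussian measure. The function $f$ is affine in the $i_1$-th coordinate of $h_1$, with slope $f(\epsilon_{i_1},h_2,\ldots,h_r)$. Integrating in that coordinate,
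$$\E\,|f(h_1,\ldots,h_r)|^{-1}\leq\frac{\sqrt\pi}\sigma\ \E\,|f(\epsilon_{i_1},h_2,\ldots,h_r)|^{-1}\,.$$
Repeat this for $h_2,\ldots,h_r$ and use $\sqrt{\pi e}<3$.
\end{proof}

\begin{proof}[Proof of item 2 in Proposition \ref{pro window}]
Put $\nu=r(\tau+1)$. Write $B=XDX^{-1}$ as in the definition of regularity, with $D=\mathrm{diag}(\mu_1,\ldots,\mu_m)$. For $I\subset\I_m$ let $\chi_I(z)=\prod_{j\in I}(z-\mu_j)$.

\medskip\noindent
\emph{Step 1: reduction to at most $m$ polynomials.} The polynomials of degree at most $m-\nu$ form a space of dimension $m-\nu+1$. Consider on it the functionals $\rho_j(q)=q(\mu_j)/\chi_B'(\mu_j)$. Choose $J\subset\I_m$ with $m-\nu+1$ elements so that the determinant of $(\rho_j)_{j\in J}$, in a fixed basis, has maximal modulus. Let $(q_i)_{i\in J}$ be the basis dual to $(\rho_j)_{j\in J}$. By Cramer's rule and maximality, $|\rho_j(q_i)|\leq1$ for all $j\in\I_m$. Every $q\in\cD_B(m-\nu)$ can be written as
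\begin{equation}\label{eq comb}
q=\sum_{i\in J}\rho_i(q)\,q_i\,,\qquad\text{with}\quad\sum_{i\in J}|\rho_i(q)|\leq1\,.
\end{equation}
Fix $i\in J$ and let $I=(\I_m\setminus J)\cup\{i\}$, which has $\nu$ elements. Since $q_i$ vanishes at $\mu_j$ for the $m-\nu$ indices $j\notin I$, there is $\alpha\neq0$ such that
\begin{equation}\label{eq alpha}
q_i=\alpha\,\chi_B/\chi_I\,,\qquad|\alpha|\leq|\chi_I'(\mu_j)|\quad\text{for all }j\in I\,.
\end{equation}
None of these objects depends on $H$.

\medskip\noindent
\emph{Step 2: representation of $q_i$ as a determinant.} The columns of $X^{-1}G'$ are independent, with covariance $X^{-1}(X^{-1})^*\geq1$. So $X^{-1}G'$ is distributed as the sum of a standard Gaussian matrix and an independent Gaussian matrix. We condition on the latter. Then the rows $h_j$ of $X^{-1}H$ are independent and of the form required in Lemma \ref{lem anti}.

Let $h_I\in\C^{\nu\times r}$ have rows $h_j$, $j\in I$, and let $D_I=\mathrm{diag}(\mu_j)_{j\in I}$. The square matrix
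$$[\,h_I\ \ D_Ih_I\ \cdots\ D_I^\tau h_I\,]$$
is almost surely invertible. Indeed, its determinant is a polynomial in $h_I$. It is not the zero polynomial: if each canonical row vector is assigned to $\tau+1$ indices, we obtain a direct sum of Vandermonde matrices, up to permutations. This standard argument (see e.g.\ \cite{CEMMR}) shows more generally that such block Krylov matrices almost surely have full rank, for any set of distinct nodes and any degree.

Let $Z\in\C^{r\times\nu}$ consist of the last $r$ rows of the inverse. Then
\begin{equation}\label{eq Z}
Z\,D_I^t\,h_I=0\quad\text{for }0\leq t<\tau\,,\qquad Z\,D_I^\tau\,h_I=1\,.
\end{equation}
Extend $Z$ by zero columns outside $I$, and multiply it on the right by $X^{-1}$. Call the result $Y^*$. Then $R(Y)\perp\cK_{\tau-1}(B,H)$, and
$$Y^*(z-B)^{-1}H=Z\,(z-D_I)^{-1}h_I=z^{-\tau-1}\big(1+O(1/z)\big)\qquad\text{as }z\to\infty\,.$$
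By the Cauchy--Binet formula, $\chi_I(z)\det(Z(z-D_I)^{-1}h_I)$ is a polynomial. It tends to $1$ at infinity, so it equals $1$. Therefore $q_Y=\chi_B/\chi_I$, and Eq.~\eqref{eq escala} gives
\begin{equation}\label{eq ti}
q_i\in t_i\ \cC_{B,H}\big(\cK_{\tau-1}(B,H)\big)\,,\qquad t_i=|\alpha|\,\vol(Y)\leq|\alpha|\,K^r\sum_\beta|\det Z_\beta|\,.
\end{equation}
Here $\beta$ runs over the subsets of $I$ with $r$ elements, and $Z_\beta$ is formed by the corresponding columns of $Z$.

\medskip\noindent
\emph{Step 3: the minors of $Z$.} Fix $\beta$ and condition on the rows $h_j$ with $j\in I\setminus\beta$. There are $r\tau$ of them, and their block Krylov matrix of degree $\tau-1$ is almost surely invertible. Hence there is a unique $r\times r$ matrix polynomial
$$\Psi(z)=z^\tau\,1+\sum_{t<\tau}z^t\,\Gamma_t\qquad\text{such that}\qquad h_j\Psi(\mu_j)=0\quad\text{for }j\in I\setminus\beta\,.$$
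It depends only on the rows on which we have conditioned. Its determinant is monic of degree $r\tau$ and vanishes at these $r\tau$ distinct points. So $\det\Psi=\chi_{I\setminus\beta}$. For $j\in\beta$, Eq.~\eqref{eq alpha} then gives
$$|\det\Psi(\mu_j)|=\frac{|\chi_I'(\mu_j)|}{\prod_{l\in\beta\setminus\{j\}}|\mu_j-\mu_l|}\geq\frac{|\alpha|}{(2K)^{r-1}}\,.$$
The matrix $D_I^\tau h_I+\sum_{t<\tau}D_I^th_I\Gamma_t$ has rows $h_j\Psi(\mu_j)$, which vanish outside $\beta$. By Eq.~\eqref{eq Z}, multiplying it on the left by $Z$ gives the identity. So $Z_\beta$ is the inverse of the matrix with rows $h_j\Psi(\mu_j)$, $j\in\beta$. Lemma \ref{lem anti} now yields
$$|\alpha|\ \E\,|\det Z_\beta|\leq(3/\sigma)^r\,(2K)^{r-1}\leq6^r\,K^{2r-1}\,.$$

\medskip\noindent
\emph{Step 4: conclusion.} There are at most $K^r$ sets $\beta$, so $\E\,t_i\leq6^rK^{4r-1}\leq K^{5r-1}$. Since $|J|\leq K$, we get $\E\max_{i\in J}t_i\leq K^{5r}$. By Markov's inequality, $\max_it_i\leq K^{6r}$ with probability at least $1-1/K$. On this event, Eqs.~\eqref{eq comb} and \eqref{eq ti} imply Eq.~\eqref{eq window}.
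\end{proof}

\end{document}
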